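# On the Privacy Cost of Fast Sampling in Discrete Denoising Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of sampling steps in a discrete diffusion model (DDM) is usually chosen for accuracy. We show that it also governs worst-case privacy, and we determine the trade-off. Consider a perfectly trained DDM on $s$ records with $n$ entries and $k$ categories. With $T=(nk)^\theta$ steps, $0<\theta<1$, the best schedule that tracks the forward process is $(\epsilon,s^{-\theta+o(1)})$-differentially private, and the exponent $\theta$ is optimal. This holds when $n\ge\log s$ and $nk$ is superpolylogarithmic and subpolynomial in $s$. For $s\gtrsim(nk)^2$, we show that $\tilde\Theta(nk)$ steps are necessary and sufficient to match the privacy of publishing a random training record. Accuracy alone needs only polylogarithmically many. The lower bounds come from verbatim disclosure of one record. We also show that the customary linear schedules have exponent zero.

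## 1 Introduction

Synthetic categorical data are often proposed as a substitute for sensitive medical or financial records, and DDMs (Hoogeboom et al., 2021; Austin et al., 2021) are a leading way to produce them. A curator who publishes their samples needs to know how much one training record can affect the release.

Wei et al. (2024) began the theory of this question. For $m$ samples from a model trained on $s$ records, they bound the privacy parameter $\delta$ by a main term of order $m/s$ plus an error term. They conclude that a DDM is about as private as publishing random training records.

Their bound leaves open whether the sampler actually attains this baseline. The order $m/s$ treats the dimension, the alphabet and the schedule as constants. The error term contains the total variation gap between the forward and generated distributions, which need not decrease with $s$. The gap is present even with a perfect denoiser, because each step updates all coordinates independently. A one percent sampling error is harmless for utility, but it is a serious leak if it all falls on one person.

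We determine how much of this error can fall on one record.

- **The privacy exponent is $\log T/\log(nk)$.** A geometric schedule with $\tilde O((nk)^\theta)$ steps gives $\delta=\tilde O(ms^{-\theta})$ on every dataset, with no gap term (Theorem 1). No schedule that tracks the forward process has a better exponent (Theorems 2 and 3).
- **The baseline takes $\tilde\Theta(nk)$ steps.** Any polynomial saving over $nk$ steps costs a polynomial factor in $\delta$. For large alphabets, $nk$ far exceeds the $n$ steps of autoregressive sampling.
- **Linear schedules have exponent zero.** They can disclose one record with probability $s^{-o(1)}$ per sample (Theorem 4).

A small example shows the cause. Train on the $n$ binary one-hot vectors. At noise level $1/n$ the state often has two ones, and the denoiser infers that one of them is noise. Independent updates sometimes erase both. The sampler therefore visits the zero vector with probability about $1/T$, whereas the forward process gives it probability about $1/n$. A record placed near that vector is oversampled by a factor $n/T$. Higher-order versions of this error multiply, and we prove that they are essentially the worst case.

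### 1.1 More Related Work

**Privacy of generated samples.** The closest work is Wei et al. (2024), whose model we use. Their lower bound is of order $1/s$, with $n=2$. Lin et al. (2021) obtained a guarantee of order $m/s$ for GANs. Cheng et al. (2026) account for a clipped empirical denoiser in Gaussian diffusion and list discrete diffusion as open. Dockhorn et al. (2022) enforce privacy during training instead. Luo et al. (2026) and Wang and Asokan (2026) observe that diffusion language models reproduce more training text when given more steps. Our worst-case trade-off for uniform noise runs in the opposite direction.

**Accuracy of fast sampling.** Dmitriev et al. (2026), Wainwright (2026), and Chen and Wang (2026) bound the step count of uniform diffusion in terms of dual total correlation. For an empirical distribution on $s$ records, this quantity is at most $\log s$. These are KL guarantees, which at constant accuracy do not control events of probability $1/s$. Liu et al. (2026) prove Rényi convergence for Gaussian diffusion with Lipschitz scores.

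**Borrowed tools.** Passing from a divergence to privacy by a chain rule follows Lin et al. and Wei et al. Controlling density ratios to obtain privacy for a discretized sampler appears in Ganesh and Talwar (2020). We also use the classical Bhattacharyya bound and Schur test. The marker coordinate in our lower bounds is a canary in the sense of Carlini et al. (2019).

## 2 Preliminaries

Records lie in $\{0,\dots,k-1\}^n$ with $k\ge2$. Datasets are multisets. For $s\ge2$, let $\mathcal D_s$ be the class of datasets with between $s$ and $2s$ records.

**Per-instance Differential Privacy.** Let $\mathcal V_0=\mathcal V_1\cup\{v^*\}$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-pDP for this adjacent pair (Wang, 2019) if
$$\Pr[\mathcal M(\mathcal V_i)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal V_{1-i})\in E]+\delta$$
for all events $E$ and $i\in\{0,1\}$. It is $(\epsilon,\delta)$-DP on $\mathcal D_s$ if this holds for every adjacent pair in $\mathcal D_s$.

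**Discrete Diffusion Models.** A schedule is a sequence $1=\bar\alpha_0>\bar\alpha_1>\dots>\bar\alpha_T\ge0$. At time $t$, each entry has been kept with probability $\bar\alpha_t$ and otherwise replaced by a uniform symbol. Put
$$\rho_t=\frac{k\bar\alpha_t}{1-\bar\alpha_t},\qquad R_t=1+\rho_t,\qquad \eta_t=1-\frac{\rho_t}{\rho_{t-1}},$$
so that $\rho_0=\infty$ and $\eta_1=1$.

The noising channel is $c_t(a|b)=R_t^{\mathbf 1[a=b]}/(\rho_t+k)$, with $c_0$ the identity. The one-step forward kernel has $F_t(a|a')=\eta_t/(\rho_t+k)$ for $a\ne a'$. Both act on records coordinatewise. Given the clean symbol $b$, the reverse kernel is
$$K_t(a'|a,b)=\frac{c_{t-1}(a'|b)F_t(a|a')}{c_t(a|b)}=(1-\lambda)\mathbf 1[a'=a]+\lambda c_{t-1}(a'|b),\qquad\lambda=\eta_tR_t^{-\mathbf 1[a=b]}.\tag{1}$$

For a dataset $\mathcal V$, the forward marginal and the posterior are
$$q_t(x)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}c_t(x|v),\qquad w_t(v|x)=\frac{c_t(x|v)}{|\mathcal V|\,q_t(x)}.$$
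The perfectly trained sampler draws $X_T$ uniformly and moves from $X_t=x$ to $X_{t-1}=y$ with probability
$$p_t(y|x)=\prod_{i=1}^n\ \sum_{v\in\mathcal V}w_t(v|x)K_t(y^i|x^i,v^i).\tag{2}$$
Its output is $X_0$. Different samples are generated independently.

**Other Notations.** We write $d$ for Hamming distance and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The letters $c,C$ denote positive absolute constants that may change between lines. Tildes hide powers of $\log(snk)$.

## 3 Main Results

### 3.1 The Trade-off between Steps and Privacy

Some accuracy requirement is necessary. The one-step sampler with $\bar\alpha_1=0$ has $\delta\le n/s$, but it outputs only a product of marginals. We use the path-gap condition of Wei et al. (their Assumption 2), with the output time included.

**Definition 1 (Faithful Schedule).** A schedule is *faithful* if $\mathrm{TV}(\mathrm{Law}(X_t),q_t)\le\gamma_0$ for every $\mathcal V\in\mathcal D_s$ and $0\le t\le T$. Here $\gamma_0$ is a small absolute constant, fixed in Appendix B.

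**Theorem 1 (Inherent DP Guarantee).** *Let $\Lambda=C_\Lambda\log(snkT)$, where $C_\Lambda$ is a sufficiently large absolute constant. Suppose $0<\theta\le1$ and $T\ge\Lambda^{30}(nk)^\theta$. Let $\rho_t$ run geometrically from $\rho_T=1/(\Lambda n)$ to $\rho_1=\Lambda nk$.*

*This schedule is faithful. For every $\epsilon>0$ and $m\ge1$, releasing $m$ complete trajectories is $(\epsilon,\delta)$-DP on $\mathcal D_s$ with*
$$\delta=\frac{m\,\Lambda^6s^{-\theta}}{1-e^{-\epsilon}}.$$

**Theorem 2 (Lower Bound for Every Faithful Schedule).** *Let $r\ge1$ and $N$ be integers with $Cr\le N<n$ and $(CNk)^{r+1}\le s$. There is an adjacent pair in $\mathcal D_s$ such that, for every faithful schedule with $T\le Nk$,*
$$\Pr_{\mathcal V_1}[X_0=v^*]=0,\qquad \Pr_{\mathcal V_0}[X_0=v^*]\ge\frac1s\left(\frac{cNk}{rT}\right)^r.$$

If $\delta_1$ denotes this lower bound, then $m$ samples have $\delta\ge\frac12\min\{1,m\delta_1\}$ for every finite $\epsilon$. Thus both theorems scale linearly in $m$.

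Fix $\epsilon>0$. Let $\Delta(T)$ be the infimum of the $\delta$ for which some faithful schedule with at most $T$ steps makes one output $(\epsilon,\delta)$-DP on $\mathcal D_s$.

**Theorem 3 (The Privacy Exponent of DDMs).**

1. *Let $s\to\infty$ with $n\ge\log s$, $nk=s^{o(1)}$ and $\log(nk)/\log\log s\to\infty$. For every fixed $\theta\in(0,1)$,*
$$\Delta\big(\lceil(nk)^\theta\rceil\big)=s^{-\theta+o(1)}.$$
2. *Let $n\ge C$ and $s\ge(Cnk)^2$. Then $\tilde O(nk)$ steps achieve $\Delta=\tilde O(1/s)$. Conversely, for $b\ge1$, the bound $\Delta(T)\le b/s$ forces $T\ge cnk/b$.*

**Discussion on Theorem 3.** Letting $\theta\to0$ in Theorem 1 shows that polylogarithmically many steps are enough to be faithful. Further steps continue to improve privacy. For example, $\sqrt{nk}$ steps give $\delta\approx s^{-1/2}$, so about $\sqrt s$ samples can reveal a particular record. This does not contradict the bound of Wei et al., whose constants depend on the model and whose gap term may be of constant size here.

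**Learned Denoisers.** Suppose that, on both datasets and at every input, the KL divergence from each posterior marginal to its learned version is at most $\gamma$. This is Assumption 1 of Wei et al. The privacy bound of Theorem 1 then holds with $\Lambda^6s^{-\theta}$ replaced by $3\Lambda^6s^{-\theta}+6n\Lambda\gamma$ (Appendix A.3, Step 6).

### 3.2 Impact of the Diffusion Coefficients

The schedule of Theorem 1 makes small relative changes in noise until its last step. Linear schedules make several large relative changes at the end. The next result requires no faithfulness assumption.

**Theorem 4 (Schedules with a Coarse Ending).** *Suppose $T\ge3$, $\bar\alpha_2\ge1/2$ and $\eta_2,\eta_3\ge1/3$. Let $N=\max\{2,\lceil\log(2s)/\log R_1\rceil\}$ and assume $n>N$. There is an adjacent pair in $\mathcal D_s$ with*
$$\Pr_{\mathcal V_1}[X_0=v^*]=0,\qquad\Pr_{\mathcal V_0}[X_0=v^*]\ge(CN)^{-2N}R_1^{-4}.$$

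For large $T$, this covers $\bar\alpha_t=1-t/T$. It also covers the linear schedule $\bar\alpha_t/\bar\alpha_{t-1}=1-t/T$ of Wei et al. Both have $R_1=1+k(T-1)$. If $n\ge\log s$, $kT=s^{o(1)}$ and $\log(kT)/\log\log s\to\infty$, the disclosure probability is $s^{-o(1)}$, even when $T$ is much larger than $nk$.

## 4 Conclusion

The worst-case privacy of a perfectly trained DDM depends on how fast it samples. In the range of Theorem 3, the optimal leakage is $s^{-\log T/\log(nk)+o(1)}$, and reaching the baseline $1/s$ takes about $nk$ steps. A sampler can therefore be accurate in total variation while being much less private than publishing random training records.

## 5 Limitations and Future Work

- The logarithmic powers are not optimized, so Theorem 1 is not a practical privacy accountant. Even $\delta\approx m/s$ is a weak guarantee.
- The optimal step count for $s\ll(nk)^2$ remains open.
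- The lower bounds concern worst-case datasets and the sampler (2) with a perfect denoiser. They do not say that a typical trained network leaks this much.

# Appendix

## A Proof of Theorem 1

### A.1 Notations

Replacing $\theta$ by $\max\{\theta,1/\Lambda\}$ strengthens the conclusion and changes $(nk)^\theta$ by a factor of at most 2. So assume $\theta\ge1/\Lambda$ and $T\ge\Lambda^{29}(nk)^\theta$. For $t\ge2$, all $\eta_t$ equal a common $\eta$, and
$$1/T\le\eta\le\Lambda/T\le\Lambda^{-28}(nk)^{-\theta},\qquad\textstyle\sum_{t\ge1}\eta_t\le\Lambda.$$
Put $\kappa=\Lambda^{-3}$ and $J=\eta\Lambda^3$. Since $C_\Lambda$ is large, $e^{-\Lambda}$ times any of the fixed powers of $snkT\Lambda$ arising below is at most $e^{-\Lambda/2}$. We call such terms negligible.

The symbols $q_t,w_t,p_t$ refer to $\mathcal V_1$. Within one step we drop the index $t$ and mark level $t-1$ by a prime, so $\rho'\le2\rho$. Write $w(v)=w_t(v|x)$, $K_v^i=K_t(\cdot|x^i,v^i)$ and $p^i=\sum_{v\in\mathcal V_1}w(v)K_v^i$.

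Extend the formula for $w$ to $v^*$ and set $u=u_t(x)=w_t(v^*|x)$. Then $\mathbb E_{q_t}u\le1/s$. The factors of the $\mathcal V_0$ kernel are
$$p_0^i=(1-\omega)p^i+\omega K_{v^*}^i,\qquad\omega=\frac u{1+u}.\tag{3}$$

For $t\ge2$, put
$$\ell_v^i=\frac{K_v^i(y^i)}{p^i(y^i)},\qquad Z=\sum_{v\in\mathcal V_1}w(v)\prod_i\ell_v^i.$$
The exact reverse kernel is $q(y|x)=Z\,p(y|x)$. Under $p(\cdot|x)$ the coordinates are independent and $\mathbb E\ell_v^i=1$. Also $\sum_vw(v)\ell_v^i=1$ identically.

Let $[\ell]_\lambda$ equal $\ell$ when $|\ell-1|\le1/\lambda$, and 1 otherwise. Finally, define
$$\iota=H^2(c_t(\cdot|0),c_t(\cdot|1))=\frac{2(\sqrt R-1)^2}{\rho+k},\qquad D=\frac{4\Lambda^2}\iota,\qquad\nu=\frac{nk}{\rho+k}.$$
Note that $D\ge1$, $\nu\ge1/(2\Lambda)$ and $\nu R\le nk$.

### A.2 Proof Sketch

We compare the sampler with the exact reverse chain. The likelihood ratios of steps with $Z\ge1-1/\Lambda$ are controlled by a supermartingale. Any other step requires $r+1\ge2$ simultaneous informative changes. Up to logarithms, these have probability $\eta^{r+1}$, and their flow into a state $y$ is at most $\eta^{r+1}(nk)^rq_{t-1}(y)$. Interpolating the two bounds gives $\eta\,(\eta(nk)^\theta)^r$. This is summable over all steps when $T\gg(nk)^\theta$.

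### A.3 Main Proof

The lemmas are proved in Appendix C.

**Step 1: Localizing the Posterior.** Let $B(x)=\{v\in\mathcal V_0:w_t(v|x)\ge e^{-\Lambda}\}$. Call $x$ *good* at time $t\ge1$ if, for all $v,v'\in B(x)$,
$$d(v,v')\le D,\qquad d(x,v)\le\Lambda^4\nu,\qquad\sum_iH^2(K_v^i,K_{v'}^i)\le J/2.$$
The last condition is omitted at $t=1$.

**Lemma A.1.** *The states that are not good have $q_t$-probability at most $e^{-\Lambda^2}$.*

Write $B=B(x)\cap\mathcal V_1$. The posterior mass outside $B$ is negligible. For good $x$ and $t\ge2$, convexity therefore gives
$$\sum_iH^2(K_v^i,p^i)\le J\qquad(v\in B(x)).\tag{4}$$

**Step 2: Controlling Small Errors.** For $t\ge2$, call a transition from a good $x$ to $y$ *typical* if $d(x,y)\le\Lambda^4\nu$ and
$$\prod_i[\ell_v^i]_{1/\kappa}\ge1-\frac1{8\Lambda}\qquad\text{for all }v\in B.$$

**Lemma A.2.** *From a good state at time $t\ge2$, the transition is typical with probability at least $1-e^{-\Lambda}$. Moreover, $\mathbb E\big([Z]_\Lambda^{-\Lambda}\big)\le1+1/T$.*

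**Step 3: Controlling Large Errors.** Call a typical transition from a good state *anomalous* if $Z<1-1/\Lambda$. Let $a_t(x,y)$ equal $p_t(y|x)$ on anomalous transitions and zero elsewhere. Write $\|\cdot\|_t$ for the norm of $L^{1/\theta}(q_t)$.

**Lemma A.3.** *For $t\ge2$, every row sum of $a_t$ is at most $1/(\Lambda T)$. For all $g\ge0$,*
$$\Big\|\sum_ya_t(\cdot,y)g(y)\Big\|_t\le\frac1T\|g\|_{t-1}.$$

**Step 4: Comparing with the Forward Marginals.** Let $Z_\tau$ be the value of $Z$ at step $\tau$, and set $Y_t=\prod_{\tau>t}[Z_\tau]_\Lambda^{-1}$. A path is *alive* at $t\ge1$ if, for every $\tau>t$, the state $X_\tau$ is good, step $\tau$ is typical, and $Y_{\tau-1}\le e$.

On an alive path, a non-anomalous step has $p=q/Z\le q/[Z]_\Lambda$. An anomalous step has $p=a$ and $[Z]_\Lambda=1$. So the product of the transition probabilities is at most $e\prod_\tau(q+a_\tau)$.

The uniform initial law is at most $e^{1/\Lambda}q_T$. By Jensen's inequality, the exact kernel is a contraction from $\|\cdot\|_{\tau-1}$ to $\|\cdot\|_\tau$. Lemma A.3 now yields
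$$\mathbb E[g(X_t);\text{ alive at }t]\le e^3\|g\|_t\qquad(g\ge0).\tag{5}$$

Stop $Y$ at the first state that is not good. By Lemma A.2 and the maximal inequality for nonnegative supermartingales,
$$\Pr[\max Y>z]\le e\,z^{-\Lambda}.\tag{6}$$

Say that a path *fails* unless it is alive at time 1 and $X_1$ is good. By (5) and Lemma A.1, the probability of being alive at $t$ in a state that is not good is at most $e^{3-\theta\Lambda^2}\le e^{3-\Lambda}$. Sum over $t$, and add the bounds from Lemma A.2 and (6). This gives
$$\Pr[\text{fail}]\le e^{-\Lambda/2}\le1/s.\tag{7}$$

**Step 5: Bounding the Privacy Leakage.** For $f\ge-1$,
$$\omega f-\log(1+\omega f)\le C\log(1+u)\,(\sqrt{1+f}-1)^2.$$
Indeed, for $f\le0$ the power series bounds the left side by $f^2\log(1+u)$. For $f\ge0$ the left side is at most $\omega\min\{f,f^2\}$, and $\omega\le\log(1+u)$.

Let $x$ be good. We bound $\mathrm{KL}(p(\cdot|x)\|p_0(\cdot|x))$ in three cases.

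- If $v^*\notin B(x)$, then (3) gives the bound $n\log(1+u)\le ne^{-\Lambda}$.
- If $v^*\in B(x)$ and $t\ge2$, take $f=\ell_{v^*}^i-1$ above. By (4), the bound is $CJ\log(1+u)$.
- If $v^*\in B(x)$ and $t=1$, then $K_{v^*}^i$ is a point mass. So (3) gives the bound $\log(1+u)\,\mathbb E_{v\sim w}d(v,v^*)\le C\Lambda^2\log(1+u)$, because $\iota\ge1$ at this level.

Let $P_0,P_1$ be the path laws for the two datasets. Let $P_0'$ use the $\mathcal V_0$ kernel while the path is alive and its state is good, and the $\mathcal V_1$ kernel afterwards. We have $\log(1+u)\le\Lambda u^\theta$ and $\|u^\theta\|_t\le s^{-\theta}$. The chain rule and (5) give
$$\mathrm{KL}(P_1\|P_0')\le C(TJ+\Lambda^2)\Lambda s^{-\theta}+Tne^{-\Lambda}\le C\Lambda^5s^{-\theta}.$$
The laws $P_0$ and $P_0'$ agree on paths that do not fail. Hence
$$\mathrm{TV}(P_0,P_0')\le P_0'(\text{fail})\le2P_1(\text{fail})+2H^2(P_0',P_1).$$
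Using $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$, (7) and the triangle inequality for $H$, we obtain
$$H^2(P_0,P_1)\le\Lambda^6s^{-\theta}.$$

Squared Hellinger distance is subadditive over independent samples. For $a,b\ge0$, maximizing over $b/a$ shows that
$$a-e^\epsilon b\le\frac{(\sqrt a-\sqrt b)^2}{1-e^{-\epsilon}}.$$
Summing this over any event proves the privacy bound in both directions.

**Step 6: Faithfulness and Learned Denoisers.** Steps 1–4 apply to any $\mathcal V_1\in\mathcal D_s$, with $v^*$ arbitrary. By (6), (7) and Lemma A.3, with probability $1-O(\Lambda^{-1/2})$ the path does not fail, has no anomalous step, and has $Y_1\le e^{1/\sqrt\Lambda}$. Such a path $(X_T,\dots,X_1)$ is at most $e^{2/\sqrt\Lambda}$ times as likely as under the exact chain. The two laws are therefore within $O(\Lambda^{-1/2})$ in total variation.

In the last step, each of the two kernels changes $x$ with probability at most $\mathbb E_{v\sim w}d(x,v)$. The $q_1$-average of this is at most $nk/\rho_1=1/\Lambda$. So the schedule is faithful when $C_\Lambda$ is large.

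For learned denoisers, (1) shows that $K_t$ is a mixture of staying in place, with weight $1-\eta_t$, and another Markov kernel. By convexity and data processing, denoiser error costs at most $\eta_t\gamma$ in KL per coordinate and step. Each learned path law is thus within $n\Lambda\gamma$ of its ideal law in $H^2$. The triangle inequality gives the bound stated in Section 3.1. ∎

## B Lower Bounds on pDP

### B.1 Proof of Theorem 2

Use $N$ *active* coordinates and one *marker* coordinate. Any other coordinates are zero in all records. They do not affect the posterior and are output as zero, so we ignore them.

Let $|x|$ count the nonzero active entries. Put $\Gamma=Nk$ and $\beta_t=(k-1)/(\rho_t+k)$, the probability that noise changes an entry.

Let $\mathcal U_r$ contain all records with $|v|=r$ and marker 0, with a common multiplicity chosen so that $s\le|\mathcal U_r|<2s$. This is possible because there are at most $\Gamma^r\le s$ distinct records. Take $\mathcal V_1=\mathcal U_r$, and let $v^*$ have $|v^*|=0$ and marker 1. Under $\mathcal V_1$ the output marker is always 0, which proves the first assertion.

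**Lemma B.1.** *There is an absolute constant $L_0$ with the following property when $\gamma_0$ is small enough. Every faithful schedule has a set $W$ of steps $t\ge2$ such that*
$$\Gamma\le\rho_t<\rho_{t-1}\le L_0\Gamma\quad(t\in W),\qquad\sum_{t\in W}\eta_t\ge\frac12.$$

The proof is in Appendix C. Fix such a $\gamma_0\le1/(128L_0)$, and let $t\in W$. We use $u$, $\omega$ and (3) as before.

**Step 1: Reaching an Ambiguous State.** We show that
$$\Pr_{\mathcal V_0}\big[|X_t|=r+1,\ \text{marker}=1\big]\ge c/\Gamma.\tag{8}$$
Every record of $\mathcal V_1$ is at distance $r+1$ from $v^*$. Hence $u_\tau(x)\le U_\tau:=R_\tau^{r+1}/s$ for all $x$. The assumption on $s$ gives $U_\tau\le1/2$ for $\tau\ge t-1$.

Separate the levels with $\rho_\tau\le1$, and use $\eta_\tau\rho_\tau\le\rho_{\tau-1}-\rho_\tau$ for the others. This gives
$$S:=\sum_{\tau>t}\eta_\tau U_\tau\le\frac{2^{r+1}\big(T+(L_0\Gamma)^{r+1}\big)}s.$$
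Since $T\le\Gamma$, a large enough constant in the theorem ensures $rS\le1/(128L_0)$.

Under $\mathcal V_1$, the active coordinates form a Markov chain that ignores the marker. As $1/(4L_0)\le N\beta_t\le1$, faithfulness gives
$$\Pr_{\mathcal V_1}[|X_t|=r+1]\ge(N-r)\beta_t(1-\beta_t)^{N-1}-\gamma_0\ge\frac1{32L_0}-\gamma_0.$$

Fix a marker path $z_T,\dots,z_t$. By (1) and (3), the $\mathcal V_0$ transition probability at step $\tau$ is at least
$$\Big[\prod_{i\text{ active}}\min\{p_0^i,p^i\}(y^i)\Big]\,K_\tau(z_{\tau-1}|z_\tau,0)\,\Big(1-U_\tau\big(\eta_\tau+\mathbf 1[z_{\tau-1}\ne z_\tau]\big)\Big).$$
The bracket is dominated by the active kernel of $\mathcal V_1$. Its missing mass is at most $r\eta_\tau U_\tau$, since each record differs from $v^*$ in $r$ active entries. Summing the product of the brackets over active paths that end at weight $r+1$ therefore gives at least $1/(32L_0)-\gamma_0-rS\ge c$.

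Now sum over marker paths with $z_T\ne0$ and $z_t=1$. For these paths, (1) gives
$$\frac1k\prod_{\tau>t}K_\tau(z_{\tau-1}|z_\tau,0)\ge c_T(z_T|0)\prod_{\tau>t}K_\tau(z_{\tau-1}|z_\tau,0)=c_t(1|0)\prod_{\tau>t}F_\tau(z_\tau|z_{\tau-1}).$$
The forward chain from $z_t=1$ ends at a nonzero symbol with probability at least $1/2$. It moves at step $\tau$ with probability at most $\eta_\tau$. The sum, including the correction factors, is thus at least $c_t(1|0)(1/2-2S)\ge c/\Gamma$. This proves (8).

**Step 2: Erasing $r+1$ Entries at Once.** From here on, posteriors refer to $\mathcal V_0$. Let $\xi_i$ be the posterior probability that $v^i\ne x^i$. By (1), coordinate $i$ stays in place at step $\tau$ with probability at least
$$(1-\eta_\tau\xi_i)(1-\eta_\tau\beta_{\tau-1}/R_\tau).\tag{9}$$
We also use $1-z\ge4^{-z}$ for $0\le z\le1/2$.

Consider a state in the event (8). Every record is zero in at least one of the state's $r+1$ nonzero active positions. By symmetry, the symbol 0 has posterior probability at least $1/(r+1)$ at each of them. So each moves to 0 with probability at least $\eta_t/(2r+2)$.

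On the other active positions, the $\xi_i$ are equal and sum to at most $r$. By (9), these all stay with probability at least $4^{-r-1}$. The marker stays with probability at least $1-\eta_t\ge1/L_0$. Hence
$$\Pr[X_{t-1}=v^*\mid X_t]\ge(c\eta_t/r)^{r+1}.\tag{10}$$

**Step 3: Remaining at the Record.** At the state $v^*$ we have $u_\tau=R_\tau^{r+1}/|\mathcal V_1|$. Here $\xi_i=1-\omega$ for the marker, and $\xi_i=(1-\omega)r/N$ for active positions.

Since $\eta_\tau/\rho_\tau=1/\rho_\tau-1/\rho_{\tau-1}$, the second factors in (9), over all coordinates and all $\tau<t$, have product at least $1-2/\Gamma\ge1/2$. The first factors at step $\tau$ have product
$$\Pi_\tau=\big(1-\eta_\tau(1-\omega)\big)\big(1-\eta_\tau(1-\omega)r/N\big)^N.$$
Let $\tau_*\ge1$ be the smallest index with $u_{\tau_*}\le1$. Then $\tau_*\le t-1$.

- For $\tau_*<\tau<t$, Bernoulli's inequality gives $\Pi_\tau\ge(1-\eta_\tau)^{r+1}$. These steps contribute at least $(\rho_{t-1}/\rho_{\tau_*})^{r+1}$.
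- At $\tau_*$, we have $\Pi_{\tau_*}\ge4^{-r}\omega\ge4^{-r}\rho_{\tau_*}^{r+1}/(4s)$.
- For $1\le\tau<\tau_*$, we have $\Pi_\tau\ge4^{-(r+1)\eta_\tau/u_\tau}$ and $u_\tau\ge\rho_\tau/(2\rho_{\tau_*-1})$. Telescoping gives $\sum\eta_\tau/u_\tau\le2$, so these steps contribute at least $16^{-r-1}$.

The sampler therefore remains at $v^*$ through time 0 with probability at least $(c\Gamma)^{r+1}/s$.

**Step 4: Summing over Steps.** The events constructed for different $t\in W$ are disjoint. Convexity gives $\sum_W\eta_t^{r+1}\ge2^{-r-1}T^{-r}$. Combining (8), (10) and Step 3,
$$\Pr_{\mathcal V_0}[X_0=v^*]\ge\sum_{t\in W}\frac c\Gamma\Big(\frac{c\eta_t}r\Big)^{r+1}\frac{(c\Gamma)^{r+1}}s\ge\frac1s\Big(\frac{c'\Gamma}{rT}\Big)^r.\qquad∎$$

### B.2 Proof of Theorem 3

In part 1, $\Lambda^{30}=(nk)^{o(1)}$. Theorem 1 with exponent $\theta-o(1)$ gives the upper bound.

For the lower bound, take $N=n-1$ and $r=\lfloor\log s/\log(CNk)\rfloor-1$ in Theorem 2. Then $r\to\infty$ and $r=o(\log s/\log\log s)$. Thus $Cr\le N$, $(r/c)^r=s^{o(1)}$ and $(Nk/T)^r=s^{1-\theta-o(1)}$. The bound only increases for schedules with fewer steps.

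For part 2, use Theorem 1 with $\theta=1$, and Theorem 2 with $r=1$ and $N=n-1$. If $T>Nk$, the claimed lower bound on $T$ is immediate. ∎

### B.3 Proof of Theorem 4

Use $N$ active coordinates and a marker, and keep $v^*$ as in Appendix B.1. Let $\mathcal V_1$ consist of the $N$ records with marker 0 whose active entries are all 1 except for a single 0. Give them equal multiplicity, with $s\le|\mathcal V_1|<2s$. Under $\mathcal V_1$, the record $v^*$ is never output.

Consider steps 3 and 2 under $\mathcal V_0$. By (1), a coordinate takes any prescribed symbol with probability at least $\zeta=1/(6R_1^2)$. It takes a symbol of posterior probability $\xi$ with probability at least $\xi/6$.

Whatever $X_3$ is, one of the $N+1$ distinct records has posterior mass at least $1/(N+1)$. If that record is $v^*$, let $z=v^*$. Otherwise let $z$ have all active entries 1 and marker 0. In both cases $z$ is within distance one of that record. So $X_2=z$ with probability at least $(6N+6)^{-N}\zeta$.

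The state $z$ is symmetric in the active coordinates, and every record has an active zero. Hence 0 has posterior probability at least $1/N$ in every active position. It follows that $X_1=v^*$ with probability at least $(6N)^{-N}\zeta$.

At that state, $u_1=R_1^N/|\mathcal V_1|\ge1$. So $X_0=v^*$ with probability at least $2^{-N-1}$. Multiplying the three bounds proves the theorem. ∎

## C Main Lemmas and Corresponding Proofs

We use the following Chernoff bound. If $S$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr[S\ge2\mathbb ES+2\Lambda^2]\le e^{-2\Lambda^2}.\tag{11}$$

### C.1 Proof of Lemma A.1

Fix $v,v'$. If both belong to $B(x)$, then $q_t(x)\le e^\Lambda\min\{c_t(x|v),c_t(x|v')\}$. When $d(v,v')>D$, such states have total mass at most
$$e^\Lambda\sum_x\sqrt{c_t(x|v)c_t(x|v')}=e^\Lambda(1-\iota/2)^{d(v,v')}\le e^{\Lambda-2\Lambda^2}.$$

Now suppose $d(v,v')\le D$. We show that each of the other two conditions fails with probability at most $e^{-2\Lambda^2}$ under $x\sim c_t(\cdot|v)$. For $d(x,v)$, this follows from (11), because the mean is at most $\nu$ and $\nu\ge1/(2\Lambda)$.

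For the third condition, only positions with $v^i\ne v'^i$ contribute. Let $\lambda,\lambda'\le\eta$ be their two coefficients in (1). Data processing gives
$$H^2(K_v^i,K_{v'}^i)\le2(\sqrt\lambda-\sqrt{\lambda'})^2+\eta\iota'=2\eta(1-R^{-1/2})^2\,\mathbf 1\big[x^i\in\{v^i,v'^i\}\big]+\eta\iota'.$$
The indicator has mean at most $2R/(\rho+k)$, and $\iota'\le4\iota$. So each term has mean at most $6\eta\iota$. The terms are independent and lie in $[0,2\eta]$, since both kernels put mass at least $1-\eta$ on $x^i$. By (11), their sum exceeds $52\eta\Lambda^2\le J/2$ with probability at most $e^{-2\Lambda^2}$.

A union bound over pairs gives total mass at most $3(2s+1)^2e^{\Lambda-2\Lambda^2}\le e^{-\Lambda^2}$. ∎

### C.2 Proof of Lemma A.2

Let $\psi(z)=\sqrt{1+z^2}-1$. This function is convex, 1-Lipschitz, and comparable to $\min\{z^2,|z|\}$. In particular, $\psi(\ell-1)\le C(\sqrt\ell-1)^2$. For $\lambda\ge2$ and $\ell\ge0$,
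$$[\ell]_\lambda^{-\lambda}\le1-\lambda(\ell-1)+C\lambda^2\psi(\ell-1).\tag{12}$$
When $|\ell-1|\le1/\lambda$, this is Taylor's theorem. Otherwise the left side is 1 and $|\ell-1|\le C\lambda\psi(\ell-1)$.

**Typicality.** For $v\in B$, independence, (4) and (12) give
$$\mathbb E\prod_i[\ell_v^i]_{1/\kappa}^{-1/\kappa}\le e^{CJ/\kappa^2}\le2.$$
So the product condition fails for $v$ with probability at most $2e^{-\Lambda^2/8}$.

By (1), $\mathbb E\,d(x,y)\le\eta(\mathbb E_{v\sim w}d(x,v)+\nu)\le\nu$. Hence (11) handles the distance condition. A union bound proves the first claim.

**The Moment of $Z$.** Put $f_v^i=\ell_v^i-1$. Since $\sum_vw(v)f_v^i=0$,
$$Z-1=\sum_vw(v)E_v,\qquad E_v=\prod_i(1+f_v^i)-1-\sum_if_v^i.$$
Fix $v\in B$. Write $f_v^i=g_i+b_i$, where $g_i$ and $b_i$ are the centered versions of $f_v^i\mathbf 1[|f_v^i|\le1]$ and $f_v^i\mathbf 1[|f_v^i|>1]$. By (4), $\sum\mathbb Eg_i^2\le CJ$ and $\sum\mathbb E|b_i|\le CJ$.

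With $G_S=\prod_{i\notin S}(1+g_i)$,
$$E_v=\Big(G_\emptyset-1-\sum_ig_i\Big)+\sum_ib_i(G_{\{i\}}-1)+\sum_{|S|\ge2}G_S\prod_{i\in S}b_i.$$
By independence, the first term has second moment at most $CJ^2$. The other two have $L^1$ norms at most $CJ^{3/2}$ and $CJ^2$. Since $\psi(a+b)\le a^2+|b|$, we get $\mathbb E\psi(E_v)\le CJ^{3/2}$.

Records outside $B$ have $\mathbb E|E_v|\le2n+2$ and negligible total weight. Jensen's inequality therefore gives $\mathbb E\psi(Z-1)\le CJ^{3/2}$. As $\mathbb EZ=1$, inequality (12) yields
$$\mathbb E\big([Z]_\Lambda^{-\Lambda}\big)\le1+C\Lambda^2J^{3/2}\le1+1/T.\qquad∎$$

### C.3 Proof of Lemma A.3

**Decomposition by Order.** Let $A_v=\{j:\ell_v^j<1-\kappa\}$. On a typical transition, for every $v\in B$ and every $i$,
$$\prod_{j\notin A_v,\ j\ne i}\ell_v^j\ge\frac{1-1/(8\Lambda)}{1+\kappa}\ge1-\frac1{4\Lambda}.\tag{13}$$
The same bound holds without omitting $i$.

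The weights $\tilde w_i(v)=w(v)\ell_v^i$ form a probability distribution on $\mathcal V_1$, and $Z=\sum_v\tilde w_i(v)\prod_{j\ne i}\ell_v^j$. By (1), $\ell_v^i\le2RR'$, so $\tilde w_i$ has negligible mass outside $B$. Consequently, (13) and $Z<1-1/\Lambda$ force
$$w\{v\in B:A_v\ne\emptyset\}\ge\frac1{2\Lambda},\qquad\tilde w_i\{v\in B:A_v\setminus\{i\}\ne\emptyset\}\ge\frac1{2\Lambda}\quad\text{for every }i.$$
Put $\pi_i=w\{v\in B:i\in A_v\}$. The first inequality gives $\sum_i\pi_i\ge1/(2\Lambda)$. Hence $a_t\le4\Lambda^2\sum_{r\ge1}a^{(r)}$, where
$$a^{(r)}(x,y)=p(y|x)\sum_i\pi_i\sum_{v\in B}w(v)\ell_v^i\,\mathbf 1\big[|A_v\setminus\{i\}|=r\big]$$
on typical transitions from good states, and $a^{(r)}=0$ elsewhere.

**Row Sums.** For $v\in B$, (4) gives $\sum_j\Pr[j\in A_v]\le4J/\kappa^2\le\sigma:=\eta\Lambda^{10}$. Thus $\Pr[|A_v\setminus\{i\}|=r]\le\sigma^r$.

This event is independent of $\pi_i\ell_v^i$, which depends on $y$ only through $y^i$. Also $\sum_{v\in B}w(v)\ell_v^i\le1$ and $\sum_i\mathbb E\pi_i\le\sigma$. Therefore
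$$\sum_ya^{(r)}(x,y)\le(\eta\Lambda^{10})^{r+1}.\tag{14}$$

**Column Sums.** We claim that, for every $y$,
$$\sum_xq_t(x)a^{(r)}(x,y)\le\eta\,(\eta\Lambda^{12}nk)^r\,q_{t-1}(y).\tag{15}$$
A coordinate that stays in place has $\ell_v^i\ge1-\eta\ge1-\kappa$. Hence $\pi_i\le\mathbf 1[x^i\ne y^i]$. By (1),
$$q_t(x)\,w(v)\,p(y|x)\,\ell_v^i=q_{t-1}(y)\,w_{t-1}(v|y)\,F_t(x|y)\prod_{j\ne i}(\ell_v^j)^{-1}.$$
It therefore suffices to fix $y,v$ and bound
$$\Sigma=\sum_xF_t(x|y)\sum_{i:\,x^i\ne y^i}\mathbf 1\big[|A_v\setminus\{i\}|=r\big]\prod_{j\ne i}(\ell_v^j)^{-1}.$$
Here $x$ ranges over good states with $v\in B(x)$ for which $(x,y)$ is typical. Assume the sum is nonzero. Then $d(y,v)\le2\Lambda^4\nu$. We need three facts about an index $j\in A_v$.

*(a) Its weight is small.* We have $x^j\ne y^j$. We also have $v^j\ne y^j$, since otherwise $v$ would maximize $K_v^j(y^j)$ and $\ell_v^j$ would be at least 1. By (1), $1/\ell_v^j\le h_j(x^j):=R'R^{\mathbf 1[x^j=v^j]}$. Moreover,
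$$\sum_{x^j\ne y^j}F_t(x^j|y^j)h_j(x^j)=\frac{\eta R'(R+k-2)}{\rho+k}\le2\eta R.$$

*(b) The signal is not too weak.* Fact (a) gives $RR'>1+\kappa$, so $\rho\ge\kappa/4$. Hence
$$\nu RD=\frac{2\Lambda^2nkR}{(\sqrt R-1)^2}\le\frac{C\Lambda^2nk}{\kappa^2}.$$

*(c) It has few possible positions, given the other changes.* Let $\hat x$ be $x$ with its $j$-th entry replaced by $y^j$. Since $\ell_v^j$ depends on $v$ only through $v^j$,
$$\tilde w_j\{v':v'^j=v^j\}\le\ell_v^j<1-\kappa.$$
Before normalization, $\tilde w_j$ and $w_t(\cdot|\hat x)$ differ only in using $R'$ or $R$ at position $j$. So they are within a factor 2 of each other. It follows that
$$\Pr_{v'\sim w_t(\cdot|\hat x)}[v'^j\ne v^j]\ge\kappa/2,\qquad\mathbb E_{v'\sim w_t(\cdot|\hat x)}d(v,v')\le D+1.$$
The second bound uses goodness of $x$ and the negligible mass of $\tilde w_j$ outside $B$. For given $\hat x$ and $v$, at most $4D/\kappa$ indices $j$ can satisfy both inequalities.

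Now write $A_v\setminus\{i\}=S\cup\{j\}$ with $|S|=r-1$. By (13), the factors of $\Sigma$ outside $A_v$ contribute at most 2.

First sum over $j$ and $x^j$, keeping $\hat x,i,S$ fixed. Since $F_t(x|y)\le2F_t(\hat x|y)F_t(x^j|y^j)$, facts (a) and (c) give a factor of at most $16\eta RD/\kappa$.

Next sum over $\hat x$ under the product measure $F_t(\cdot|y)$. Retain only the requirements that the distinct positions in $S\cup\{i\}$ have changed and that $S\subseteq\{l:y^l\ne v^l\}$. The choice of $i$ contributes at most $\eta\nu$. By (a), each member of $S$ contributes at most $2\eta R\,d(y,v)\le4\eta\Lambda^4nk$. Using (b),
$$\Sigma\le\frac{32\eta^2\nu RD}\kappa(4\eta\Lambda^4nk)^{r-1}\le C\eta^2\Lambda^{11}nk\,(4\eta\Lambda^4nk)^{r-1}.$$
This proves (15).

**Interpolation.** Suppose a nonnegative kernel $a$ has row sums at most $M_1$ and satisfies $\sum_xq_t(x)a(x,y)\le M_2q_{t-1}(y)$. Hölder's inequality gives
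$$\Big(\sum_ya(x,y)g(y)\Big)^{1/\theta}\le M_1^{1/\theta-1}\sum_ya(x,y)g(y)^{1/\theta}.$$
Averaging over $q_t$ bounds its operator norm by $M_1^{1-\theta}M_2^\theta$. By (14) and (15), the norm of $a_t$ is at most
$$4\Lambda^2\cdot\eta\Lambda^{10}\sum_{r\ge1}\big(\eta\Lambda^{12}(nk)^\theta\big)^r\le8\eta\Lambda^{-4}\le1/T.$$
Finally, (14) bounds each row sum of $a_t$ by $8\eta^2\Lambda^{22}\le1/(\Lambda T)$. ∎

### C.4 Proof of Lemma B.1

We apply faithfulness to $\mathcal U_1$. First, $\rho_T<\Gamma$. Otherwise $\mathbb E_{q_T}|x|\le2$, whereas a uniform state has $|x|\ge N/4$ with probability close to one. This violates faithfulness for $N\ge C$.

Next we prove that, for $L\ge1$, $\gamma_0\le c/L$ and $t\ge1$,
$$\rho_t\le L\Gamma\quad\Longrightarrow\quad\rho_{t-1}\le C_1L^2\Gamma,\tag{16}$$
where $C_1$ is an absolute constant.

The hypothesis gives $N\beta_t\ge1/(4L)$. Under the forward process, the record's nonzero entry stays nonzero with probability at least $1/2$. Independently, another active entry becomes nonzero with probability at least $c/L$. Also $\mathbb E_{q_t}|x|\le1+N\beta_t$. Markov's inequality and faithfulness therefore show that
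$$2\le|X_t|\le CL(1+N\beta_t)$$
with probability at least $c/L$.

Condition on such a state. In (2), each coordinate independently draws a clean symbol from its posterior marginal and then applies $K_t$. Over the active positions, the probabilities of drawing a nonzero symbol sum to 1. They are largest, and equal, at the nonzero positions of $X_t$. So each is at most $1/2$, and all drawn symbols are zero with probability at least $1/4$.

Given that event, (1) implies
$$\mathbb E|X_{t-1}|\le\frac{\rho_t}{\rho_{t-1}}|X_t|+N\beta_{t-1}\le\frac{CL^2\Gamma}{\rho_{t-1}}.$$
If (16) failed with $C_1$ large, we would have $\Pr[|X_{t-1}|=0]\ge c/L$. But
$$q_{t-1}(|x|=0)\le1/\rho_{t-1}\le1/(C_1L^2).$$
This contradicts faithfulness and proves (16), including the case $t=1$.

Applying (16) with $L=1$, the first level visited with $\rho_t\ge\Gamma$ has $\rho_t\le C_1\Gamma$. Let $W=\{t:\Gamma\le\rho_t\le2C_1\Gamma\}$. Applying (16) with $L=2C_1$ gives $\rho_{t-1}\le L_0\Gamma$ on $W$, where $L_0=4C_1^3$. In particular, $1\notin W$.

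The steps in $W$ together multiply $\rho$ by at least 2. Hence $\prod_W(1-\eta_t)\le1/2$, and so $\sum_W\eta_t\ge1/2$. ∎
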